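# Smooth extension of cost functions in low-rank optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian rank-adaptive method of Zhou et al. assumes that the cost function $f$, given on the $m\times n$ matrices of rank at most $k$, has a $C^1$ extension. For $1\le k<\min(m,n)$, we prove that such an extension exists if and only if $(L,R)\mapsto f(LR^T)$ is $C^1$. The same equivalence holds in every Hölder–Zygmund class, with no loss of derivatives, and it carries over to submanifolds transversal to the rank strata. It fails for $C^p$ and $C^{p-1,1}$ with integer $p\ge2$, where exactly one logarithm is lost in the worst case. An extension with Lipschitz gradient exists if and only if $f$ satisfies a two-sided restricted smoothness inequality. The constant then grows by a factor of order at most $\sqrt{\min(m,n)-k+1}$, and this order is optimal for $k\ge2$.

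**Keywords:** low-rank optimization; determinantal variety; Whitney extension; matrix factorization; restricted smoothness

## 1 Introduction

The setting of this paper is the problem

$$\min_{X\in\mathcal M_{\le k}} f(X),\qquad \mathcal M_{\le k}:=\{X\in\mathcal M\mid \operatorname{rank}(X)\le k\},\tag{1}$$

where $\mathcal M$ is a smooth submanifold of $\mathbb R^{m\times n}$ and $f$ is defined on $\mathcal M_{\le k}$ only. The rank-adaptive method of Zhou, Huang, Gallivan, Van Dooren and Absil [ZHG+16] decides when to increase the rank by comparing two gradients. One belongs to the restriction of $f$ to a fixed-rank manifold. The other belongs to a $C^1$ extension $f_{\mathrm F}$ of $f$, whose existence is postulated in [ZHG+16, Assumption 3]. We ask what this assumption requires of $f$ itself.

For $\mathcal M=\mathbb R^{m\times n}$, another way to handle (1) is to minimize

$$g(L,R):=f(LR^T),\qquad L\in\mathbb R^{m\times k},\ R\in\mathbb R^{n\times k};\tag{2}$$

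see [MMBS14, LKB22]. This only needs $g$ to be smooth, which appears to be a much weaker requirement. With a symmetric factorization it is weaker: $f(x)=x^{3/4}$ has no $C^1$ extension from $[0,\infty)$, although $f(y^2)$ is $C^1$.

The closest earlier result is Luna's theorem on invariant functions [Lun76], which shows that $f$ has a $C^\infty$ extension when $g$ is $C^\infty$. The related theorems for finite smoothness allow a loss of derivatives. The composite function theorem of [BMP96] obtains $p$ derivatives from an unspecified number $\ell_p\ge p$. For compact groups the order is divided by the largest degree of a basic invariant [Rum98], and this is optimal for reflection groups [Bar09]. Smoothness can be tested along curves without loss on open sets [Bom67, Rai22], and with loss on certain closed sets with dense interior [Rai21]. Fefferman's criteria [Fef05, Fef06] apply to all closed sets, but they concern finite configurations of points and have dimension-dependent constants. We have not found a finite-smoothness result specific to bounded-rank matrices.

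We prove four results for $\mathcal M=\mathbb R^{m\times n}$ and $1\le k<\min(m,n)$.

1. A $C^1$ extension exists if and only if $g$ is $C^1$ (Theorem 2).
2. An extension with Lipschitz gradient exists if and only if $f$ satisfies a two-sided form of the restricted smoothness hypothesis used in, e.g., [JTK14, AS21]. The worst-case ratio of the two constants has order $\sqrt{\min(m,n)-k+1}$ when $k\ge2$ (Theorem 3).
3. The factorization loses nothing in any Hölder–Zygmund class, in particular in $C^{p,\alpha}$ with $0<\alpha<1$ (Theorem 6).
4. At each integer order $p\ge2$, a logarithm can be lost, and no other $C^p$ parametrization avoids this (Theorem 7). In particular, $g$ can be $C^2$ while the descent lemma fails for every extension of $f$.

Section 2 fixes notation and recalls the tools. Section 3 treats first derivatives and Section 4 all orders. Section 5 covers other manifolds and factorizations, Section 6 returns to the rank-adaptive method, and Section 7 concludes.

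## 2 Notation, Definitions, and Standing Assumptions

We assume $1\le k<\min(m,n)$ and, until Section 5, $\mathcal M=\mathbb R^{m\times n}$. Write

$$\mathcal V:=\mathbb R^{m\times n}_{\le k},\qquad \mathcal V_-:=\mathbb R^{m\times n}_{\le k-1},\qquad q:=\min(m,n)-k+1 .$$

The Frobenius norm is $\|\cdot\|$ and the spectral norm is $\|\cdot\|_2$. Extensions are defined on all of $\mathbb R^{m\times n}$. Since $\mathcal V$ is closed, a cutoff turns an extension to a neighborhood into a global one in the same local class.

Let $P_X$ and $Q_X$ be the orthogonal projectors onto the column and row spaces of $X$. If $X$ has rank $k$, the projector onto the tangent space of the rank-$k$ manifold is $\Pi_X\xi=\xi-(I-P_X)\xi(I-Q_X)$.

**Definition 1** (ruling). A *ruling* is the space of all matrices whose rows lie in a given $k$-dimensional subspace, or whose columns do. A *ruling line* is an affine line contained in a ruling.

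These are the directions of the retraction-free method of [SU15]. If $\operatorname{rank}X=k$, the two rulings through $X$ span the tangent space. If $\operatorname{rank}X<k$, then $X$ and any $uv^T$ lie in a common ruling of each kind.

For a field $G:\mathcal V\to\mathbb R^{m\times n}$, put

$$e_G(X,Y):=f(Y)-f(X)-\langle G(X),Y-X\rangle .$$

**Definition 2** (restricted smoothness). The function $f$ is *restricted $K$-smooth* if some field $G$, not assumed continuous, satisfies $|e_G(X,Y)|\le\frac K2\|Y-X\|^2$ for all $X,Y\in\mathcal V$.

We use two forms of Whitney's theorem.

**(W1)** If $G$ is continuous and $e_G(X,Y)=o(\|Y-X\|)$ uniformly on compact sets, then $f$ has a $C^1$ extension [Whi34].

**(W2)** If $G$ is $M$-Lipschitz and $|e_G(X,Y)|\le M\|Y-X\|^2$, then $f$ has an extension with $5M$-Lipschitz gradient [Wel73, LeG09].

The class $C^{p,\omega}$ consists of the $C^p$ functions whose $p$th derivatives locally have modulus of continuity $O(\omega)$. For $\omega(t)=t^\alpha$ we write $C^{p,\alpha}$.

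**Definition 3** (Hölder–Zygmund class). Let $s>0$ and $N:=\lfloor s\rfloor+1$, and let $\Delta^N_\xi$ be the $N$th difference with step $\xi$. For continuous $F$ on $\mathbb R^d$, set

$$|F|_s:=\sup_{x,\ \xi\ne0}\|\xi\|^{-s}|\Delta_\xi^NF(x)|,\qquad \|F\|_s:=\sup|F|+|F|_s .$$

The space $\Lambda^s$ is defined by $\|F\|_s<\infty$, and $\Lambda^s_{\rm loc}$ is its local version.

The following facts are classical [Kra83, DL93, Tri83]. Their constants depend only on $s$ and $d$.

**(Z1)** $\Lambda^{p+\alpha}_{\rm loc}=C^{p,\alpha}$ for $0<\alpha<1$. For integers $p\ge1$, $C^{p-1,1}\subset\Lambda^p_{\rm loc}\subset C^{p-1,\,t\log(1/t)}$.

**(Z2)** Multiplication by a smooth function and composition with a smooth map preserve $\Lambda^s_{\rm loc}$. They are bounded on $\Lambda^s$ if the function and all derivatives of the function and of the map are bounded.

**(Z3)** (Bernstein; see [Kra83, Theorem 9.1].) If the restrictions of $F$ to all lines parallel to the axes have $\|\cdot\|_s\le1$, then $\|F\|_s\le C$.

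**(Z4)** Let $u:\mathbb R\to\mathbb R$ satisfy $|u|_s\le1$. On an interval of length $\delta$, $u$ is within $C\delta^s$ of a polynomial of degree less than $N$. If also $|u|\le1$ on $[-3,3]$ and $\chi$ is smooth and supported in $[-2,2]$, then $\|\chi u\|_s\le C\|\chi\|_{C^N}$. (These follow from the inequalities of Whitney and Marchaud and the Leibniz rule for differences.)

**(Z5)** There is a Schwartz function $\phi$ with compactly supported Fourier transform such that $|F-F*\phi_\delta|\le C\delta^s\|F\|_s$, where $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$. A bounded function $b$ with spectrum in a ball of radius $\lambda$ about $0$ satisfies $|\partial^\beta b|\le (C\lambda)^{|\beta|}\sup|b|$.

## 3 Extension with a Continuous or Lipschitz Gradient

Both theorems of this section use the same construction. We recover the gradient on $\mathcal V_-$, extend it to a field $G_0$, and let $G_0$ supply the missing normal component at rank $k$. The next lemma then gives Whitney's condition. Short paths in $\mathcal V$ of a similar kind appear in [KPR18].

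**Lemma 1.** *Let $G$ be continuous on $\mathcal V$, and suppose that $\frac{d}{dt}f(X+tZ)|_{t=0}=\langle G(X),Z\rangle$ whenever $X$ and $Z$ lie in a common ruling. Then, for $X,Y\in\mathcal V$ and $\delta=\|Y-X\|$,*

$$|e_G(X,Y)|\le\sqrt2\,\delta\,\sup\{\|G(W)-G(X)\| : W\in\mathcal V,\ \|W-X\|\le\delta\}.$$

*Proof.* The segment from $X$ to $XQ_Y$ lies in a ruling, since its columns stay in the column space of $X$. The segment from $XQ_Y$ to $Y$ lies in a ruling, since its rows stay in the row space of $Y$. Their lengths are $\|(X-Y)(I-Q_Y)\|$ and $\|(X-Y)Q_Y\|$. Hence the path has length at most $\sqrt2\,\delta$ and stays within $\delta$ of $X$. Integrate $G-G(X)$ along it. ∎

### 3.1 Continuous gradient

**Theorem 2.** *A function $f:\mathcal V\to\mathbb R$ has a $C^1$ extension if and only if $g$ is $C^1$.*

*Proof.* Necessity is the chain rule. Assume that $g$ is $C^1$.

*Derivatives along rulings.* Call $(X,v)$ admissible if $v$ and the rows of $X$ span a space of dimension at most $k$. Choose $R\in\mathbb R^{n\times k}$ with orthonormal columns whose range contains that space. Then $f(X+tuv^T)=g(XR+tuv^TR,R)$, so

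$$\tfrac{d}{dt}f(X+tuv^T)\big|_{t=0}=u^Ta(X,v),\qquad a(X,v):=\nabla_Lg(XR,R)\,R^Tv .\tag{3}$$

The left side shows that $a$ does not depend on $R$. Along any convergent sequence of admissible pairs, a subsequence of the matrices $R$ converges to a valid choice for the limit. Hence $a$ is continuous.

Exchanging rows and columns gives a continuous $b$ such that the same derivative equals $b(X,u)^Tv$, whenever $u$ and the columns of $X$ span a space of dimension at most $k$.

*Definition of $G$.* If $X\in\mathcal V_-$, both formulas apply to all $u$ and $v$. The derivative is therefore bilinear and equals $u^TG_0(X)v$, where $G_0$ is continuous on $\mathcal V_-$. Extend $G_0$ continuously to $\mathbb R^{m\times n}$ by Tietze's theorem.

The product map is a submersion from full-rank pairs onto the rank-$k$ manifold, so the restriction $f_k$ of $f$ to that manifold is $C^1$. Put $G:=G_0$ on $\mathcal V_-$, and

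$$G(X):=\operatorname{grad}f_k(X)+(I-\Pi_X)G_0(X)\quad\text{if }\operatorname{rank}X=k .$$

In both cases $G(X)v=a(X,v)$ and $G(X)^Tu=b(X,u)$ wherever $a$ and $b$ are defined. The function $f$ is $C^1$ on each ruling, and a ruling is spanned by its rank-one elements. So $G$ gives the derivatives of $f$ along rulings.

*Continuity of $G$.* We only need to consider rank-$k$ matrices $X_j$ tending to some $X\in\mathcal V_-$. Put $D_j:=G(X_j)-G_0(X_j)$. If unit vectors $v_j$ in the row space of $X_j$ converge to $v$, then

$$D_jv_j=a(X_j,v_j)-G_0(X_j)v_j\to a(X,v)-G_0(X)v=0 .$$

By compactness $D_jQ_{X_j}\to0$, and likewise $P_{X_j}D_j\to0$. Since $D_j$ is tangent at $X_j$, it follows that $D_j\to0$.

Lemma 1 and (W1) complete the proof. ∎

### 3.2 Lipschitz gradient

A function that has an extension with $K$-Lipschitz gradient is restricted $K$-smooth. The converse holds up to a factor that we can determine.

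**Theorem 3.** *There is an absolute constant $C$ with the following properties.*

*(a) Every restricted $K$-smooth function on $\mathcal V$ has an extension with $C\sqrt q\,K$-Lipschitz gradient.*

*(b) For all $m,n$ and $2\le k<\min(m,n)$, there is a restricted $C$-smooth function such that the gradient of every $C^1$ extension has Lipschitz constant at least $\sqrt q$.*

*Proof of (a).* Scale so that $K=1$, and let $G$ be as in Definition 2. Take $X,X'\in\mathcal V$, and put $\delta=\|X-X'\|$ and $D=G(X)-G(X')$. If $Z$ has norm $\delta$ and lies in a ruling through $X$, then

$$|\langle D,Z\rangle|=|e_G(X',X+Z)-e_G(X',X)-e_G(X,X+Z)|\le3\delta^2 .$$

So the projection of $D$ onto any ruling through $X$ has norm at most $3\delta$. If $\operatorname{rank}X=k$, this gives

$$\|\Pi_XD\|\le3\sqrt2\,\delta .\tag{4}$$

If $X\in\mathcal V_-$, choose orthogonal projectors $P,Q$ of rank $k-1$ with $PX=X=XQ$. Then $\|PD\|$, $\|DQ\|$ and $\|D\|_2$ are at most $3\delta$, and $(I-P)D(I-Q)$ has rank at most $q$. Hence

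$$\|G(X)-G(X')\|\le c\,\delta\quad(X\in\mathcal V_-,\ X'\in\mathcal V),\qquad c:=3\sqrt{q+2}.\tag{5}$$

By Kirszbraun's theorem, the restriction of $G$ to $\mathcal V_-$ has a $c$-Lipschitz extension $G_0$. Let $\Gamma:=G-G_0$. Comparing with a nearest point of $\mathcal V_-$ in (5) gives

$$\|\Gamma(X)\|\le2c\,\sigma_k(X).\tag{6}$$

Define $\mathcal D(X):=\Pi_X\Gamma(X)$ at rank $k$ and $\mathcal D:=0$ on $\mathcal V_-$. We claim that $\mathcal D$ is $6c$-Lipschitz.

If one of the two points is in $\mathcal V_-$, this follows from (6). If both have rank $k$, then, as in [WCCL16],

$$\|P_X-P_{X'}\|_2=\|(I-P_X)P_{X'}\|_2=\|(I-P_X)(X'-X)X'^{\dagger}\|_2\le\delta/\sigma_k(X'),$$

and the same bound holds for the row projectors. So $\Pi_X-\Pi_{X'}$ has operator norm at most $2\delta/\sigma_k(X')$. By (4) and (6),

$$\|\mathcal D(X)-\mathcal D(X')\|\le\|\Pi_X(\Gamma(X)-\Gamma(X'))\|+\|(\Pi_X-\Pi_{X'})\Gamma(X')\|\le(3\sqrt2+c+4c)\delta\le6c\,\delta .$$

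Thus $\tilde G:=G_0+\mathcal D$ is $7c$-Lipschitz on $\mathcal V$. It differs from $G$ only by normal vectors at rank-$k$ points, so it gives the derivatives of $f$ along rulings. Lemma 1 yields $|e_{\tilde G}(X,Y)|\le7\sqrt2\,c\|Y-X\|^2$, and (W2) applies.

*Proof of (b).* In this part all constants are absolute. Partition matrices as $X=\begin{bmatrix}X_1&X_2\\X_3&X_4\end{bmatrix}$ with $X_1$ of order $k-1$. Set

$$X_*:=\operatorname{diag}(I_{k-1},0),\qquad S(X):=X_4-X_3X_1^{-1}X_2 .\tag{7}$$

Let $\tau(X):=\operatorname{tr}X_4$ be the sum of the $q$ diagonal entries of $X_4$. We need two estimates on $\tau$.

First, $\tau$ is $C$-Lipschitz on $\mathcal B:=\{X\in\mathcal V:\|X-X_*\|\le\frac12\}$. Indeed, $\|X_1^{-1}\|_2\le2$ on $\mathcal B$, so $X_3X_1^{-1}X_2$ is $C$-Lipschitz there with values in the nuclear norm. Also $S$ is $C$-Lipschitz and has rank at most one, so its differences have rank at most two and $\operatorname{tr}S$ is $C$-Lipschitz.

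Second, every $Y\in\mathcal V$ satisfies $\operatorname{tr}Y_1\pm\tau(Y)\le\sum_{i\le k}\sigma_i(Y)\le\frac12(k+\|Y\|^2)$. This rearranges to

$$|\tau(Y)|\le\tfrac12(1+\|Y-X_*\|^2).\tag{8}$$

Fix a smooth $\zeta_0$ that equals $1$ near $0$ and vanishes on $[\frac1{16},\infty)$. Let $\zeta(X):=(x_{11}-1)\zeta_0(\|X-X_*\|^2)$, where $x_{11}$ is the first entry of $X$. Take $f=\zeta\tau$ and $G=\nabla(\zeta\tau)$. With $\delta=\|Y-X\|$,

$$e_G(X,Y)=\tau(X)\big[\zeta(Y)-\zeta(X)-\langle\nabla\zeta(X),Y-X\rangle\big]+(\zeta(Y)-\zeta(X))(\tau(Y)-\tau(X)).$$

This is $O(\delta^2)$ if both points are in $\mathcal B$, and it is zero if neither is in the support of $\zeta$. In the remaining case $\delta\ge\frac14$, and (8) gives $|\tau(Y)|\le C\delta^2$. Then

$$e_G(X,Y)=(\zeta(Y)-\zeta(X))\tau(Y)-\tau(X)\langle\nabla\zeta(X),Y-X\rangle=O(\delta^2),$$

because $\tau\nabla\zeta$ is bounded on $\mathcal V$. So $f$ is restricted $C$-smooth.

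For small $t$, the matrix $X_*+te_1e_1^T$ has rank $k-1$. The gradient of any $C^1$ extension there is determined by rank-one directions, so it equals $t\nabla\tau$. Since $\|\nabla\tau\|=\sqrt q$, the claim follows. ∎

## 4 Extension at Higher Orders

Section 4.1 proves the equivalence in all the classes $\Lambda^s_{\rm loc}$. Section 4.2 shows that the logarithm in (Z1) cannot be removed.

### 4.1 Hölder–Zygmund classes

Fix $s>0$. Constants may now depend on $s$, $m$, $n$, $k$ and the number of parameters introduced below. Lines are parametrized with unit speed.

Since $\mathcal V$ is a cone, its vanishing ideal is graded. In each degree up to $N(m+n)k$, choose a complement of that ideal, and let $\mathcal P$ be the sum of these complements. Then $\mathcal P$ is invariant under dilations, and a member of $\mathcal P$ is determined by its values on the unit ball of $\mathcal V$. We can therefore fix nodes $Z_\nu\in\mathcal V$ with $\|Z_\nu\|\le1$ and a Lagrange basis $\ell_\nu\in\mathcal P$ such that

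$$P(X)=\sum_\nu P(\delta Z_\nu)\,\ell_\nu(X/\delta)\qquad(P\in\mathcal P,\ \delta>0,\ X\in\mathbb R^{m\times n}).\tag{9}$$

**Lemma 4.** *Let $u:\mathcal V\to\mathbb R$ be continuous with $|\cdot|_s\le1$ on every ruling line. For each $\delta>0$ there is $P\in\mathcal P$ with $|u-P|\le C\delta^s$ on $\{X\in\mathcal V:\|X\|\le\delta\}$. Continuity is needed only along those lines.*

*Proof.* By scaling we may take $\delta=1$. Let $\mathcal K_j$ be the cube of pairs $(L,R)$ with entries in $[-j,j]$, and put $\bar u(L,R):=u(LR^T)$.

When one entry varies in $\mathcal K_2$, the product $LR^T$ is constant or moves along a ruling line with bounded speed. Let $I_l$ denote interpolation at $N$ equispaced points in the $l$th entry. By (Z4), $|\bar u-I_l\bar u|\le C$ on $\mathcal K_2$. The operators $I_l$ are bounded in the supremum norm, so telescoping shows that $T:=I_1I_2\cdots I_{(m+n)k}\bar u$ satisfies $|\bar u-T|\le C$ on $\mathcal K_2$.

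The polynomial $T$ has degree less than $N$ in each entry. On the finite-dimensional space of such polynomials, consider the seminorm

$$\mu(T):=\sup|T(LA,RA^{-T})-T(L,R)| .$$

Here $(L,R)$ ranges over $\mathcal K_1$, and $A$ ranges over a neighborhood of $I_k$ so small that $(LA,RA^{-T})\in\mathcal K_2$. Since $\bar u$ is invariant, $\mu(T)\le C$. The null space of $\mu$ consists of the $GL_k$-invariant polynomials, because the invariance identity is rational in $A$. By finite dimensionality, $T$ is within $C$ of an invariant polynomial $T_0$ on $\mathcal K_2$.

The first fundamental theorem of invariant theory states that such a $T_0$ is a polynomial in the entries of $LR^T$ [GW09, Theorem 5.2.1]; the real case follows by taking real parts. Comparing homogeneous components, we may write $T_0=P(LR^T)$ with $P\in\mathcal P$. Finally, each $X\in\mathcal V$ with $\|X\|\le1$ equals $(XR)R^T$ for some $R$ with orthonormal columns, and $(XR,R)\in\mathcal K_1$. ∎

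The induction requires parameters. A *test line* in $\mathbb R^d\times\mathcal V$ is either a line parallel to an axis of $\mathbb R^d$ with $X$ fixed, or a ruling line with the parameter $w$ fixed. For $h:\mathbb R^d\times\mathcal V\to\mathbb R$, let $[h]_s$ be the supremum of $|h|$ and of the seminorms $|\cdot|_s$ of $h$ on all test lines. Set $[h]_s=\infty$ if $h$ is discontinuous on some test line.

**Proposition 5.** *Let $d\ge0$, $0\le k<\min(m,n)$ and $\varrho>0$. Every $h$ that vanishes for $\|X\|\ge\varrho$ and has $[h]_s<\infty$ extends to a function $H$ on $\mathbb R^d\times\mathbb R^{m\times n}$ with $\|H\|_s\le C_\varrho[h]_s$.*

*Proof.* We use induction on $k$. For $k=0$, take $H(w,X)=h(w,0)$ and apply (Z3). For $k\ge1$, scale so that $\varrho=1$ and $[h]_s\le1$.

Step 1 subtracts a function that matches $h$ to order $s$ along $X=0$. Steps 2 to 4 cut the remainder into dyadic pieces, lower the rank by a Schur complement, and reassemble. Working stratum by stratum is standard; see [BMP96]. No derivatives are lost because the rescaling and the change of variables both send test lines to test lines.

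*Step 1: the vertex.* For $i\ge0$, define

$$P_i(w,X):=\sum_\nu\big(h(\cdot,2^{-i}Z_\nu)*\phi_{2^{-i}}\big)(w)\,\ell_\nu(2^iX),$$

with no convolution if $d=0$. By (Z3) and (Z5), the convolution changes each coefficient by at most $C2^{-is}$.

Fix $w$, and let $P$ be given by Lemma 4 for $h(w,\cdot)$ and $\delta=2^{-i}$. Then $P_i(w,\cdot)-P$ is $O(2^{-is})$ at the nodes $2^{-i}Z_\nu$. By (9),

$$|h(w,X)-P_i(w,X)|\le C2^{-is}\qquad(X\in\mathcal V,\ \|X\|\le2^{-i}).\tag{10}$$

Put $P_{-1}:=0$. By (9) and (10),

$$P_i-P_{i-1}=\sum_\nu b_{i\nu}(w)\,\ell_\nu(2^iX),\qquad |b_{i\nu}|\le C2^{-is},$$

and each $b_{i\nu}$ has spectrum in a ball of radius $C2^i$.

Let $\theta$ be smooth, equal to $1$ for $\|X\|\le1$, and zero for $\|X\|\ge2$. Set $U_i:=\theta(2^iX)(P_i-P_{i-1})$. By (Z5), the derivatives of $U_i$ of order $l\le N$ are $O(2^{i(l-s)})$. Hence

$$|\Delta^N_\xi U_i|\le C2^{-is}\min(1,2^i\|\xi\|)^N .$$

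Since $N>s>0$, summation shows that $H_0:=\sum_{i\ge0}U_i$ has $\|H_0\|_s\le C$.

For $\|X\|\le2^{-j}$ we have $H_0=P_j+O(2^{-js})$. With (10), the remainder $\rho:=h-H_0$ on $\mathbb R^d\times\mathcal V$ therefore satisfies

$$[\rho]_s\le C,\qquad|\rho(w,X)|\le C\|X\|^s,\qquad\rho=0\ \text{ for }\|X\|\ge2 .\tag{11}$$

*Step 2: dyadic pieces.* For each entry position $\iota$, let $\Omega_\iota$ be the open set where $\frac12<\|X\|<2$ and the entry $x_\iota$ is nonzero. Choose $\chi_\iota\in C_c^\infty(\Omega_\iota)$ with $\sum_{i\in\mathbb Z}\sum_\iota\chi_\iota(2^iX)=1$ for $X\ne0$. For $i\ge-1$, put

$$\rho_{i\iota}(w,X):=\chi_\iota(X)\,2^{is}\rho(2^{-i}w,2^{-i}X).$$

The rescaling preserves the seminorms on test lines and the bound $C\|X\|^s$ in (11). On a line in $w$, the factor $\chi_\iota$ is constant. On a ruling line that meets $\Omega_\iota$, start the parameter at the point nearest to $0$ and apply (Z4). This gives $[\rho_{i\iota}]_s\le C$, uniformly in $i$.

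*Step 3: lowering the rank.* After permuting rows and columns, take $\iota=(1,1)$. Define

$$\Phi(a,b,c,S):=a\begin{bmatrix}1\\c\end{bmatrix}\begin{bmatrix}1\\b\end{bmatrix}^T+\begin{bmatrix}0&0\\0&S\end{bmatrix},\qquad a\in\mathbb R,\ b\in\mathbb R^{n-1},\ c\in\mathbb R^{m-1}.$$

This is a diffeomorphism from $\{a\ne0\}$ onto $\{x_{11}\ne0\}$, and $\operatorname{rank}\Phi=1+\operatorname{rank}S$ there. Let $\mathcal V':=\mathbb R^{(m-1)\times(n-1)}_{\le k-1}$, and consider

$$\tilde h(w,a,b,c,S):=\rho_{i\iota}(w,\Phi(a,b,c,S))\quad\text{on }\mathbb R^{d+m+n-1}\times\mathcal V' .$$

Its support in $(a,b,c,S)$ lies in the fixed compact set $\Phi^{-1}(\operatorname{supp}\chi_\iota)$.

The map $\Phi$ is affine on each test line, and its image is a point or a ruling line:

- If $a$ or an entry of $c$ varies, the rows stay in the span of $[1\ b^T]$ and the rows of $[0\ S]$.
- If an entry of $b$ varies, the corresponding statement holds for columns.
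- If $S$ moves in a ruling of $\mathcal V'$, adding the rank-one term raises the dimension of the common row or column space to at most $k$.

The speed is bounded on lines that meet the compact set, and $\tilde h$ vanishes on the others. Hence $[\tilde h]_s\le C$.

By induction, $\tilde h$ has an extension $\tilde H$ with $\|\tilde H\|_s\le C$. Choose $\tilde\chi_\iota\in C_c^\infty(\Omega_\iota)$ equal to $1$ on $\operatorname{supp}\chi_\iota$. Then $H_{i\iota}(w,X):=\tilde\chi_\iota(X)\tilde H(w,\Phi^{-1}(X))$ extends $\rho_{i\iota}$, and $\|H_{i\iota}\|_s\le C$ by (Z2).

*Step 4: reassembly.* The uniformly convergent series

$$H_1(w,X):=\sum_{i\ge-1}\sum_\iota2^{-is}H_{i\iota}(2^iw,2^iX)$$

equals $\rho$ on $\mathbb R^d\times\mathcal V$. Each term has $|\cdot|_s\le C$, and at any point at most $2mn$ terms are nonzero. An $N$th difference involves $N+1$ points, hence at most $2mn(N+1)$ terms. So $\|H_1\|_s\le C$, and $H:=H_0+H_1$ is the required extension. ∎

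**Theorem 6.** *Let $s>0$ and $f:\mathcal V\to\mathbb R$. The following are equivalent:*

*(i) $f$ has an extension in $\Lambda^s_{\rm loc}$;*

*(ii) $g\in\Lambda^s_{\rm loc}$;*

*(iii) for each $\zeta\in C_c^\infty(\mathbb R^{m\times n})$, the restrictions of $\zeta f$ to ruling lines form a bounded subset of $\Lambda^s(\mathbb R)$.*

*In particular, for $0<\alpha<1$, $f$ has a $C^{p,\alpha}$ extension if and only if $g\in C^{p,\alpha}$. If $p\ge1$ and $g\in C^{p-1,1}$, then $f$ has an extension in $C^{p-1,\,t\log(1/t)}$.*

*Proof.* (i) implies (ii) by (Z2).

Assume (ii), and let $\zeta$ vanish for $\|X\|\ge\varrho$. Multiply $\zeta(LR^T)g(L,R)$ by a compactly supported smooth function equal to $1$ where $\|L\|,\|R\|\le\varrho+\sqrt k$. The result $\hat g$ is in $\Lambda^s$. If the rows of $X$ and $Z$ lie in the range of an $R$ with orthonormal columns, then

$$(\zeta f)(X+tZ)=\hat g(XR+tZR,R)\quad\text{for all }t,\qquad \|ZR\|=\|Z\| .$$

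The other rulings are treated in the same way, and (iii) follows.

Assume (iii). Take a locally finite partition of unity $(\zeta_j)$ with compact supports, and extend each $\zeta_jf$ by Proposition 5 with $d=0$. Multiply each extension by a cutoff equal to $1$ on $\operatorname{supp}\zeta_j$, keeping the family locally finite. The sum of these products proves (i).

The last two statements follow from (Z1). ∎

### 4.2 Loss of a logarithm at integer orders

Ruling lines control pure derivatives but do not control mixed ones in the supremum norm. The bumps $\Psi_j$ below are classical examples of this phenomenon; see [dLM64]. We place them where no $C^p$ map into $\mathcal V$ can detect the mixed derivative.

**Theorem 7.** *Let $p\ge2$ be an integer, and let $\omega$ be positive and nondecreasing with $\omega(t)=o(t\log(1/t))$ as $t\to0$. Let $X_*$ be as in (7). There is a function $f:\mathcal V\to\mathbb R$ such that:*

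*(a) $f\circ\psi$ is $C^p$ for every $C^p$ map $\psi$ from an open subset of a Euclidean space into $\mathbb R^{m\times n}$ with values in $\mathcal V$. In particular, $g\in C^p$.*

*(b) $f$ has no $C^{p-1,\omega}$ extension near $X_*$. The choice $\omega(t)=t$ excludes $C^{p-1,1}$ and $C^p$.*

*(c) If $p=2$, there are no field $G$ and constant $K$ with $e_G(X,Y)\le\frac K2\|Y-X\|^2$ for all $X,Y\in\mathcal V$ near $X_*$.*

*Proof.* We first treat $m=n=2$ and $k=1$, where $X_*=0$. Write $X=\begin{bmatrix}a&b\\c&d\end{bmatrix}$.

*Construction.* Let $\theta\in C_c^\infty(\mathbb R^2)$ equal $1$ on the unit disc and be supported in the disc of radius $2$. Put

$$\Psi_j(\beta,\gamma):=\beta^{p-1}\gamma\sum_{i=1}^j\theta(2^i\beta,2^i\gamma).$$

This function is supported in the unit disc and equals $j\beta^{p-1}\gamma$ on the disc of radius $2^{-j}$.

The derivatives of order $l$ of the $i$th term are $O(2^{-i(p-l)})$. So the derivatives of $\Psi_j$ of order less than $p$ are $O(1)$, and those of order $p$ are $O(j)$. Moreover, $\partial_\beta^p\Psi_j$ and $\partial_\gamma^p\Psi_j$ are $O(1)$. Indeed, these two operators annihilate $\beta^{p-1}\gamma$, so at most two terms contribute at any point.

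Set $r_j:=4^{-j}$, $\gamma_j:=2^{-j-1}$, and

$$\lambda_j:=\frac1j\Big(\frac{\omega(r_j\gamma_j)}{r_j\gamma_j}+\frac{\omega(r_j)}{r_j}\Big),\qquad\epsilon_j:=\sqrt{\lambda_j+1/j}.$$

Both sequences tend to $0$. Choose $\chi\in C_c^\infty((\frac12,2))$ with $\chi(1)=1$, and define

$$f_0(X):=\sum_{j\ge1}\epsilon_j\,r_j^p\,\chi(a/r_j)\,\Psi_j(b/a,c/a).$$

The terms are smooth and have disjoint supports, and $|f_0|\le C\|X\|^p$.

*(a).* Regard $a,b,c,d$ as the components of $\psi$, and work on a compact subset of its domain. Primes denote derivatives in a fixed unit direction.

On the support of the $j$th term, write $r=r_j$, $\beta=b/a$ and $\gamma=c/a$. There $d=a\beta\gamma$, and all four entries are $O(r)$. The derivatives of order $l\le p$ of $\beta$, $\gamma$ and $\chi(a/r)$ are $O(r^{-l})$. Differentiating $ad=bc$ twice gives

$$a^2\beta'\gamma'=b'c'-a'd'=\tfrac12(a''d+ad''-b''c-bc'')=O(r).$$

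Hence $\beta'\gamma'=O(1/r)$, which gains a factor $r$ over the separate bounds.

Expand a derivative of order at most $p$ of $r^p\chi(a/r)\Psi_j(\beta,\gamma)$. Every term is $O(1)$, except possibly those containing a mixed derivative of $\Psi_j$ of order $p$. Those terms are bounded by

$$Cr^pj\,|\beta'|^l|\gamma'|^{p-l}\le Cr^p j\,r^{-1}r^{-(p-2)}=Cjr_j\le C\qquad(0<l<p).$$

By polarization, the $j$th term of $f_0\circ\psi$ has $C^p$ norm $O(\epsilon_j)$. The supports are disjoint and $\epsilon_j\to0$, so the series converges in $C^p$.

*(b).* Suppose that $F\in C^{p-1,\omega}$ extends $f_0$ near $0$. Its Taylor polynomial of degree $p-1$ at $0$ is $o(\|X\|^{p-1})$ on the cone $\mathcal V$, so it vanishes on $\mathcal V$. After subtracting it, we may assume that $D^{p-1}F(0)=0$.

Put

$$\Sigma(\beta,\gamma):=\begin{bmatrix}1&\beta\\\gamma&\beta\gamma\end{bmatrix},\qquad Z_\gamma:=\begin{bmatrix}0&1\\0&\gamma\end{bmatrix}.$$

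For large $j$ we have $F(r_j\Sigma(\beta,\gamma))=\epsilon_jr_j^p\Psi_j(\beta,\gamma)$ for bounded $(\beta,\gamma)$. Differentiating $p-1$ times in $\beta$ gives

$$D^{p-1}F(r_j\Sigma(0,\gamma))[Z_\gamma,\dots,Z_\gamma]=(p-1)!\,\epsilon_j\,j\,r_j\gamma\qquad(0\le\gamma\le\gamma_j).$$

Compare $\gamma=\gamma_j$ with $\gamma=0$. The base points are $r_j\gamma_j$ apart, the directions are $\gamma_j$ apart, and $\|D^{p-1}F(r_j\Sigma(0,0))\|\le C\omega(r_j)$. Therefore

$$\epsilon_j\,j\,r_j\gamma_j\le C\omega(r_j\gamma_j)+C\gamma_j\,\omega(r_j).$$

This says that $\epsilon_j\le C\lambda_j\le C\epsilon_j^2$, which contradicts $\epsilon_j\to0$.

*(c).* Let $p=2$, and suppose that $G$ and $K$ exist. Take $X=r_j\Sigma(0,0)$, and let $G_{22}$ be the last entry of $G(X)$. Average the inequality over $Y=r_j\Sigma(\beta,\gamma)$ and $Y=r_j\Sigma(-\beta,-\gamma)$ to get

$$\tfrac12\epsilon_j\big(\Psi_j(\beta,\gamma)+\Psi_j(-\beta,-\gamma)\big)\le\frac{G_{22}}{r_j}\beta\gamma+\frac K2(\beta^2+\gamma^2+\beta^2\gamma^2).$$

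Letting $\beta=\gamma\to0$ gives $j\epsilon_j\le G_{22}/r_j+K$. Taking $\beta=-\gamma=1$ gives $G_{22}/r_j\le\frac32K$. Hence $\sqrt j\le j\epsilon_j\le\frac52K$ for all large $j$, which is impossible.

*General $m,n,k$.* Let $S_0(X)$ be the leading $2\times2$ block of the Schur complement in (7); for $k=1$, use the leading block of $X$. It has rank at most one on $\mathcal V$. Put $f:=\zeta\cdot(f_0\circ S_0)$, where the smooth cutoff $\zeta$ equals $1$ near $X_*$ and is supported where $X_1$ is invertible.

Statement (a) follows by composition. Statements (b) and (c) follow by restriction to the matrices $\operatorname{diag}(I_{k-1},Y,0)$ with $Y\in\mathbb R^{2\times2}$. ∎

Boman's theorem [Bom67] states that a function on an open set is $C^{p,\alpha}$, for $0<\alpha\le1$, if it is so along every smooth curve. Applying it to $g$ and using Theorem 6 shows that, for $0<\alpha<1$, the same test on $\mathcal V$ guarantees a $C^{p,\alpha}$ extension. Theorem 7 shows that this fails for $\alpha=1$ and $p\ge1$.

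## 5 Other Manifolds and Other Factorizations

Call $\mathcal M$ *transversal* if

$$\mathrm T_X\mathcal M+\{EX+XF: E\in\mathbb R^{m\times m},\ F\in\mathbb R^{n\times n}\}=\mathbb R^{m\times n}\quad\text{for all }X\in\mathcal M_{\le k}.$$

The second summand is the tangent space to the fixed-rank manifold through $X$. The Frobenius sphere is transversal, as is the manifold of matrices with unit rows. By Sard's theorem, so is almost every translate of any submanifold.

**Corollary 8.** *Let $\mathcal M$ be a smooth embedded transversal submanifold. Then $\mathcal N:=\{(L,R):LR^T\in\mathcal M\}$ is a smooth submanifold. A function $f:\mathcal M_{\le k}\to\mathbb R$ has a $C^1$ (respectively $\Lambda^s_{\rm loc}$) extension to $\mathcal M$ if and only if $g$ is $C^1$ (respectively $\Lambda^s_{\rm loc}$) on $\mathcal N$.*

*Proof.* At $X=LR^T$, the derivative of the product map sends $(EL,F^TR)$ to $EX+XF$. The map is therefore transversal to $\mathcal M$, and $\mathcal N$ is a submanifold. Necessity follows by composition.

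For sufficiency, fix $X_0\in\mathcal M_{\le k}$ and write $\mathcal M=\{c=0\}$ near $X_0$, with $c$ a submersion. Choose a subspace of pairs $(E,F)$ on which $(E,F)\mapsto Dc(X_0)[EX_0+X_0F]$ is bijective. The implicit function theorem gives smooth $E(X)$ and $F(X)$ in that subspace, defined on a neighborhood $\mathcal U$ of $X_0$, such that

$$\pi(X):=(I+E(X))\,X\,(I+F(X))\in\mathcal M .$$

By local uniqueness, $\pi$ is the identity on $\mathcal M\cap\mathcal U$. It does not increase rank.

For $\zeta\in C_c^\infty(\mathcal U)$, the function $\zeta\cdot(f\circ\pi)$ is defined on $\mathcal V$. Its factorized form is

$$\zeta(LR^T)\,g\big((I+E)L,(I+F)^TR\big),$$

with $E$ and $F$ evaluated at $LR^T$, and this has the smoothness of $g$. Theorem 2 or Theorem 6 gives an extension, whose restriction to $\mathcal M$ extends $\zeta f$. A partition of unity on $\mathcal M$ joins these local extensions. ∎

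It matters that both factors in (2) are unconstrained. Write $X_{[k]}$ for the leading $k\times k$ block, and consider

$$f(X):=\det(X_{[k]})\,\|Q_Xe_k\|^2 .$$

If $R$ has orthonormal columns, then $f(LR^T)=\det(L_{[k]})\det(R_{[k]})\|R^Te_k\|^2$. So $f$ is smooth in the polar and subspace-projection factorizations of [MMBS14], and on the desingularization of [KO18]. However, for nonzero $v$ in the span of $e_k$ and $e_{k+1}$,

$$f(X_*+te_kv^T)=t\,\frac{v_k^3}{v_k^2+v_{k+1}^2}.$$

This is not linear in $v$, so $f$ has no differentiable extension.

## 6 Application

Let $\mathcal M=\mathbb R^{m\times n}$, and suppose that the cost is supplied only as a $C^1$ function $g(L,R)$ that depends on the product $LR^T$ alone. By Theorem 2, the induced function $f$ satisfies [ZHG+16, Assumption 3].

The extension never has to be constructed. At rank $k$, the rank-adaptive method needs only the fixed-rank gradient. At an iterate $X=LR^T$ whose factors have $r<k$ columns, padding the factors to $k$ columns gives

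$$\operatorname{grad}f_{\mathrm F}(X)\,v=\nabla_Lg\big([L\ \,0\ \,0],[R\ \,v\ \,0]\big)\,e_{r+1}.$$

This follows by differentiating $g([L\ \,tu\ \,0],[R\ \,v\ \,0])=f(X+tuv^T)$ at $t=0$. There is a symmetric formula for the transpose. Each product with $\operatorname{grad}f_{\mathrm F}(X)$ thus costs one gradient of $g$, and these products determine the quantities in lines 5–8 of [ZHG+16, Algorithm 3].

This settles the extension assumption only. The convergence theorems of [ZHG+16] also use a radial Lipschitz assumption on the rank-related retraction, which no retraction satisfies for all analytic costs [OGA23, Proposition 7.21]. Moreover, Theorem 7(c) shows that an analysis based on the descent lemma cannot be justified from $g\in C^2$ alone.

## 7 Conclusions and perspectives

For matrices of bounded rank, the extension assumption of the rank-adaptive method is equivalent to continuous differentiability in the two factors. The equivalence persists at all non-integer orders and loses exactly one logarithm, in the worst case, at integer orders from two upward. Lipschitz gradients are characterized instead by two-sided restricted smoothness.

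We have not characterized the functions with a $C^p$ extension for integer $p\ge2$, and we have not tracked how the constants of Section 4 depend on the dimensions. It is also natural to ask whether Theorems 2 and 6 hold for the Tucker and tensor-train formats.
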